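# Extrapolation of extreme quantiles from heavy-tailed distributions with distribution-free neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allouche, Girard and Gobet approximate an extreme quantile of level $1-\alpha$ by an eLU neural network whose weights depend on the unknown distribution. We show that the weights can be fixed in advance. We construct a network, with $O(\log\log(1/\alpha))$ neurons and unrestricted weights, that extrapolates from $2J$ quantiles of levels at most $1-\delta$, where $\delta\ge2\alpha$. Consider any heavy-tailed distribution that satisfies the $J$-th order condition, with second-order parameter below a given negative bound. As $\delta\to0$, the error on the log-quantile is $o(|\bar A_J(1/\delta)|\log(\delta/\alpha))$, where $\bar A_J$ is the product of the auxiliary functions. These functions need not be powers. No distribution-free rule using only quantiles up to level $1-\delta$ has a better rate. An unknown order and an unknown negative second-order parameter cost an arbitrarily slowly growing factor, and a null second-order parameter costs a power of $\log(\delta/\alpha)$. The same network applies to conditional quantiles and to order statistics, without training.

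**Keywords:** Extreme-value theory, heavy-tailed distribution, quantile extrapolation, neural networks, Padé approximation

**MSC:** 62G32, 68T07, 41A21

## 1 Introduction

A quantile that lies beyond the range of the data has to be extrapolated from less extreme ones. For heavy tails, the reference method is Weissman's estimator [23], and the leading term of its bias can be removed under a second-order condition [8]. Allouche, Girard and Gobet [2] observed that the successive bias terms can be written with eLU activation functions. Their main result [2, Theorem 2] states that, under a $J$-th order condition with power auxiliary functions, *for each distribution there is a network* that approximates the extreme log-quantile. They later extended this approach to Expected Shortfall [3]. In both works, the weights are functions of the unknown tail, and the theorems give no guarantee for weights that can actually be computed.

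Our first contribution is to exchange the quantifiers: *there is a network that works for every distribution* satisfying the $J$-th order condition (Theorem 3). Its weights are constructed explicitly. The power assumption is removed, and null higher-order parameters are allowed. When the second-order parameter is negative, one sequence of networks serves all orders $J$ at once. For every example distribution in [2], the error then decays faster than any power of the target tail probability, provided the anchor tail probability is at most some fixed power of it (Corollary 4).

Second, the result rests on a non-asymptotic oracle inequality (Theorem 2), which also applies to estimated and to conditional quantiles. Third, we prove lower bounds (Theorem 7). The rate is optimal for distribution-free rules. In the oracle inequality, the number of anchor quantiles is minimal and the error amplification is optimal up to a factor depending on $J$.

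These gains have a price. We use $2J$ anchors where [2] uses one, and a deep network with very large weights. The rate is governed by the anchor level, as it must be for any distribution-free rule.

Extrapolating from several intermediate quantiles is an old idea, see [6]. Recent work on higher-order bias with an unknown exponent [24] ties all exponents to multiples of a single parameter, and the guarantees of [18] for pre-trained neural estimators concern parametric models. Our starting point is Prony's method, in the form of the Shanks transformation [19]. This method is ill-conditioned when exponents collide [1], and it creates spurious poles [9]. We stabilize it using Nuttall's observation that Padé approximants are accurate outside small sets [15], the trapezoidal rule on a circle [21], and medians, which are used in [14] to discard exceptional sets. Sequences obeying an unknown recurrence can also be denoised by convex programming, see [17] and its references. We need instead a closed formula that extrapolates far beyond a minimal number of values.

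Section 2 presents the extrapolation principle and Section 3 the main results. Conditional quantiles are treated in Section 4 and lower bounds in Section 5. The Appendix contains the algorithm and the proofs.

## 2 Extrapolation principle based on linear recurrences

Let $q$ be the quantile function of a distribution $F$, and let $U(t)=q(1-1/t)$. The eLU function is $\sigma(x)=e^x-1$ for $x<0$ and $\sigma(x)=x$ for $x\ge0$.

**Higher-order condition.** For $J\ge2$, the $J$-th order condition [22, 2] requires that, for all $z>0$ and as $t\to\infty$,
$$\log U(tz)-\log U(t)=\gamma\log z+\sum_{j=2}^J\bar A_j(t)R_j(z)+o(\bar A_J(t)).\tag{1}$$
Here $\gamma>0$ and $\bar A_j=A_2\cdots A_j$. Each $A_j$ has constant sign and tends to zero, $|A_j|$ is regularly varying with index $\rho_j\le0$, and
$$R_j(z)=\int_1^zz_2^{\rho_2-1}\int_1^{z_2}z_3^{\rho_3-1}\cdots\int_1^{z_{j-1}}z_j^{\rho_j-1}\,dz_j\cdots dz_2.$$
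We write $\bar\rho_j=\rho_2+\dots+\rho_j$.

**The one-layer approximation.** In [2], $\log q(1-\alpha)$ is approximated by
$$\log q(1-\delta)+w_0x_1+\sum_{i=1}^{J(J-1)/2}w_i^{(1)}\big\{\sigma(w_i^{(2)}x_1+w_i^{(3)}x_2)-\sigma(w_i^{(4)}x_2)\big\},\tag{2}$$
with $x_1=\log(\delta/\alpha)$, $x_2=\log(1/\delta)$ and $w_i^{(2)},w_i^{(3)},w_i^{(4)}\le0$. Assuming (1) and
$$A_j(t)=c_jt^{\rho_j},\qquad c_j\ne0,\quad\rho_j<0,\tag{3}$$
[2, Theorem 2] bounds the infimum of the error over the weights by $O(\alpha^{-\bar\rho_J})$. Two observations show what an improvement has to achieve.

First, that infimum is zero, because a single free weight $w_1^{(1)}$ can match a single number. What matters is therefore the rate attainable when the weights do not depend on $F$.

Second, (1) and (3) are incompatible when $J\ge3$. Indeed, write the increment of $\log U$ between $t$ and $tz^2$ as the sum of the increments over $[t,tz]$ and $[tz,tz^2]$, and compare the terms in $t^{\bar\rho_3}$. This gives $R_3(z^2)=(1+z^{\bar\rho_3})R_3(z)$, which contradicts $R_3(z)\sim\frac12\log^2z$ as $z\to1$. We never assume (3).

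**Recurrences.** Let $S$ be the shift on sequences, $(Sv)_i=v_{i+1}$. For $r\in[0,1/2]$, let $\mathcal E_J(r)$ be the set of real sequences $(v_i)_{i\ge0}$ such that
$$(S-1)^2P(S)v=0$$
for some real monic polynomial $P$ of degree $J-1$ whose roots lie in the disc $|z|\le1-r$. The roots may be repeated or complex. These sets increase with $J$. Log-quantiles at dyadic levels nearly satisfy such a recurrence.

**Proposition 1.** *Assume (1). Let $P(z)=\prod_{j=2}^J(z-2^{\bar\rho_j})$ and write $(z-1)^2P(z)=\sum_{i=0}^{J+1}\pi_iz^i$. Then*
$$\Delta(t):=\sum_{i=0}^{J+1}\pi_i\log U(2^it)=o(\bar A_J(t))\quad\text{as }t\to\infty.\tag{4}$$

**Anchors.** For $0<2\alpha\le\delta$, with $\delta$ small, put
$$N=\lceil\log_2(\delta/\alpha)\rceil,\qquad K=N+2J-1,\qquad t_0=2^{-K}/\alpha,\qquad\ell_i=\log U(2^it_0).$$
The target is $\ell_K=\log q(1-\alpha)$. The anchors $\ell_0,\dots,\ell_{2J-1}$ have tail probabilities in $[\delta,4^J\delta)$.

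For $x=(x_0,\dots,x_{2J-1})$, let $d_i=x_{i+2}-2x_{i+1}+x_i$, $0\le i\le2J-3$. We consider extrapolation rules of the form
$$\Psi(x)=x_{2J-1}+N(x_{2J-1}-x_{2J-2})+\mathcal N(d_0,\dots,d_{2J-3}).\tag{5}$$
The first two terms are a Weissman extrapolation, and the network $\mathcal N$ corrects its bias.

## 3 A distribution-free neural network for extreme quantiles

Define
$$C_J=(54J)^{2J},\qquad\kappa=N\min(2N,1/r)^{2J-2},$$
with $1/0=\infty$. The letter $c$ denotes absolute constants.

**Theorem 2.** *Let $J\ge2$, $N\ge1$, $r\in[0,1/2]$ and $\varepsilon\in(0,1/e]$. There is a feedforward eLU network $\mathcal N$, depending only on $(J,N,r,\varepsilon)$, of width at most $cJ^2$ and depth at most $cJ^6\log(N+\log(1/\varepsilon))$, with the following property. For all $x\in\mathbb R^{2J}$ with $\max_i|d_i|\le1/\varepsilon$, and all $v\in\mathcal E_J(r)$,*
$$|\Psi(x)-v_K|\le C_J\,\kappa\max_{i<2J}|x_i-v_i|+\varepsilon.\tag{6}$$

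No separation of the roots and no lower bound on the amplitudes is needed. As a function of $x_1=i\log2$, a network (2) with at most $J-1$ terms belongs to $\mathcal E_J(0)$. Up to the factor $C_J\kappa+1$ and the term $\varepsilon$, the fixed rule $\Psi$ is thus as accurate as the best such network tuned to $F$, when the latter is judged on the anchors and the target together.

Now let $\delta_n\to0$ and $0<\alpha_n\le\delta_n/2$. We use Theorem 2 with $\varepsilon_n=\exp(-\log^2\alpha_n)$, and we write
$$\mathrm{Err}_n(F)=|\log q(1-\alpha_n)-\Psi(\ell_0,\dots,\ell_{2J-1})|,\qquad A_n^\star=\sup_{t\ge1/\delta_n}|\bar A_J(t)|.$$
If $\bar\rho_J<0$, then $A_n^\star\sim|\bar A_J(1/\delta_n)|$. Our main result is the following.

**Theorem 3.** *In each case below, the networks do not depend on $F$.*

*(i) Fix $J\ge2$ and $r\in(0,1/2]$. The networks have $O(\log\log(1/\alpha_n))$ neurons and, for every $F$ satisfying (1) with $2^{\rho_2}\le1-r$,*
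$$\mathrm{Err}_n(F)=o\big(A_n^\star\log(\delta_n/\alpha_n)\big).$$

*(ii) Fix $J\ge2$ and $r=0$. The networks have $O(\log\log(1/\alpha_n))$ neurons and, for every $F$ satisfying (1), including those with $\rho_2=0$,*
$$\mathrm{Err}_n(F)=o\big(A_n^\star\log^{2J-1}(\delta_n/\alpha_n)\big).$$

*(iii) Let $\xi_n\to\infty$ arbitrarily slowly. There is one sequence of networks, with $O(\xi_n\log\log(1/\alpha_n))$ neurons and a slowly growing number of anchors, such that for every $J\ge2$ and every $F$ satisfying (1) at order $J$ with $\rho_2<0$,*
$$\mathrm{Err}_n(F)=o\big(\xi_nA_n^\star\log(\delta_n/\alpha_n)\big).$$

Suppose that $|\bar A_J(t)|\asymp t^{\bar\rho_J}$, which is the situation that (3) aims to describe. If $\delta_n/\alpha_n$ is bounded, (i) gives the error $o(\alpha_n^{-\bar\rho_J})$. If $\delta_n/\alpha_n\to\infty$, Theorem 7(i) shows that no distribution-free rule attains $O(\alpha_n^{-\bar\rho_J})$ on all such tails. For the usual distributions, however, the networks in (iii) beat this rate for every $J$ at once.

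**Corollary 4.** *Assume $\delta_n\le\alpha_n^\chi$ for some $\chi>0$, and use the networks of Theorem 3(iii) with $\xi_n\le\log(1/\alpha_n)$. Suppose that, for each $\beta>0$, the function $\log U(t)-\gamma\log t$ is the sum of a constant, a finite linear combination of terms $t^\lambda\log^jt$ with $\lambda<0$ and $j\in\mathbb N$, and a term $o(t^{-\beta})$. Then $\mathrm{Err}_n(F)=o(\alpha_n^\beta)$ for every $\beta>0$.*

*This applies to the generalized Pareto, Burr, Fréchet, Fisher, Inverse Gamma and Student distributions. It also applies to the NHW distribution $U(t)=t^\gamma\exp(t^{\rho_2}\log(t)/2)$ of [2], for which (3) fails already at $J=2$.*

Since the weights are known, the approximation result yields an estimator directly. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d. sample from $F$, and set
$$\hat\ell_i=\log X_{n-\lfloor n2^{K-i}\alpha_n\rfloor,n},\qquad\hat q(1-\alpha_n)=\exp\Psi(\hat\ell_0,\dots,\hat\ell_{2J-1}).$$

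**Corollary 5.** *In the setting of Theorem 3(i), if $n\delta_n\to\infty$, then*
$$\log\frac{\hat q(1-\alpha_n)}{q(1-\alpha_n)}=\big\{O_P((n\delta_n)^{-1/2})+o_P(A_n^\star)\big\}\log(\delta_n/\alpha_n).$$

## 4 The same network for conditional extreme quantiles

Let $U(\cdot\mid y)$ be the tail quantile function given a covariate value $y$ in an arbitrary set $\Pi$. We feed the network with the conditional anchors $\log U(2^it_0\mid y)$. The covariate itself is not an input.

**Corollary 6.** *Assume that each $U(\cdot\mid y)$ satisfies (1) with $2^{\rho_2(y)}\le1-r$, for fixed $J$ and $r\in(0,1/2]$. Then Theorem 3(i) holds at every $y$, with the same networks.*

*Suppose moreover that the $A_j(t\mid y)$ are bounded uniformly in $y$ and large $t$. Suppose also that, for some $\beta>0$, the remainder in (1) at $z=2,4,\dots,2^{J+1}$ is $o(t^{-\beta})$ uniformly in $y$. Then*
$$\sup_{y\in\Pi}\mathrm{Err}_n(F(\cdot\mid y))=o\big(\delta_n^\beta\log(\delta_n/\alpha_n)\big).$$

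For comparison, the single-anchor network of [2, Theorem 3] has depth polynomial in $1/\alpha_n$ and width growing with the dimension of $y$. It also requires parameters that are continuous on a compact set. Here the depth is doubly logarithmic, and neither the dimension of $y$ nor the regularity in $y$ plays a role.

## 5 Lower bounds

**Theorem 7.**

*(i) (Rate.) Let $F_0$ satisfy (1) with $\bar\rho_J<0$, and let $0<\omega_n\to0$. Let $\Psi_n(F)$ be any real numbers that depend on $F$ only through $\{q(1-u):u\ge\delta_n\}$. Then some $F$ satisfies (1) with the same functions $A_j$ as $F_0$, and*
$$|\log q(1-\alpha_n)-\Psi_n(F)|\ge\omega_nA_n^\star\log(\delta_n/\alpha_n)\quad\text{for infinitely many }n.$$

*(ii) (Amplification.) Fix $J,N,r$. Suppose that, for every small $\varepsilon>0$, some map $\Psi$ satisfies (6) with a given constant $B$ in place of $C_J\kappa$. Then $B\ge\frac12(32J)^{2-2J}\kappa$.*

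*(iii) (Number of anchors.) Choose any $2J-1$ distinct tail probabilities in $(\alpha,1)$. There are two heavy-tailed distributions, both with $(\ell_i)\in\mathcal E_J(r)$, whose quantiles agree at these probabilities and differ at $\alpha$.*

*(iv) (Size.) Let $J\ge3$ and $\varepsilon\le2^{-K-2}$. Any feedforward network of eLU or ReLU neurons for which (5) satisfies (6) has at least $c_J\sqrt{\log N}$ neurons, where $c_J>0$ depends only on $J$.*

When $\delta_n\ge\alpha_n^\chi$ with $\chi<1$, $\varepsilon=\varepsilon_n$ and $J\ge3$ is fixed, the smallest size for which (6) holds is therefore between the orders $\sqrt{\log\log(1/\alpha_n)}$ and $\log\log(1/\alpha_n)$. The proof of (iv) uses complex roots. It concerns Theorem 2, and not the narrower class of Theorem 3.

## 6 Conclusion

Under the $J$-th order condition with $\rho_2$ below a known negative bound, a network fixed in advance removes the bias terms of the Weissman extrapolation at the best rate available to a distribution-free rule. We have not determined the optimal pointwise rate when $\rho_2=0$, nor closed the gap between the two bounds on the size. The constants have not been optimized, and we make no claim about finite-sample performance or floating-point stability.

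## A Algorithm

Put $m=J-1$ and
$$\tau=\max\Big(r,\frac1{2N}\Big),\qquad\nu=\frac\tau{8J},\qquad\theta=\frac\varepsilon{C_J\kappa},\qquad M=\lceil36JN\log(6N/\varepsilon)\rceil,$$
so that $\kappa=N\tau^{-2m}$. Let
$$W(z)=\sum_{i=0}^{N-1}(N-i)z^{2m+i},$$
which has degree less than $M$. Let $\mathbf e=(1,0,\dots,0)^\top\in\mathbb R^m$. The network approximates the following computation.

**Algorithm 1: Median Padé extrapolation**

**Input:** $d=(d_0,\dots,d_{2m-1})$.

1. For $a=0,\dots,2J$, let $d^a$ be $d$ with $d_{m-1}$ replaced by $d_{m-1}+a\theta$. Form
$$H_0=(d^a_{i+j})_{0\le i,j<m},\qquad H_1=(d^a_{i+j+1})_{0\le i,j<m},$$
$$p=\det H_0,\qquad\mathbf C=H_1H_0^{-1},\qquad\mathbf u=(d^a_0,\dots,d^a_{m-1})^\top.$$
2. For $b=0,\dots,2J$, let $s_b=1-r+\tau/2+2b\nu$ and
$$T_{a,b}=\mathbf e^\top W(\mathbf C)\big(I-(\mathbf C/s_b)^M\big)^{-1}\mathbf u.$$

**Output:** $\operatorname{median}_a\operatorname{median}_bT_{a,b}$.

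Call $(a,b)$ *regular* if $|p|\ge(\theta/2)^m$ and $\big|s_b-|\zeta|\big|\ge\nu$ both for $\zeta=1$ and for every eigenvalue $\zeta$ of $\mathbf C$. At the other pairs, $T_{a,b}$ may be given any value.

## B Proofs

We use the uniform convergence theorem and Potter's bounds for regularly varying functions [4, Theorems 1.5.2 and 1.5.6].

**Proof of Proposition 1.** Let $\partial=d/du$. Successive differentiation shows that $u\mapsto R_j(e^u)$ is annihilated by $\partial\prod_{i=2}^j(\partial-\bar\rho_i)$. Let $\mathcal V$ be the solution space of $\partial^2\prod_{j=2}^J(\partial-\bar\rho_j)f=0$. By (1), the function $u\mapsto\log U(te^u)$ is an element of $\mathcal V$ plus the remainder. Sampled at $u=i\log2$, elements of $\mathcal V$ are annihilated by $(S-1)^2P(S)$. Hence
$$\Delta(t)\text{ is the sum over }i\text{ of }\pi_i\text{ times the remainder of (1) at }z=2^i,\tag{7}$$
and (4) follows. □

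**Lemma 8.** *Let $x$ and $v$ be as in Theorem 2, and let $\eta=\max_{i<2J}|x_i-v_i|$. If $(a,b)$ is regular, then*
$$|x_{2J-1}+N(x_{2J-1}-x_{2J-2})+T_{a,b}-v_K|\le C_J\kappa\eta+\varepsilon/2.$$

*Proof.* Write $s=s_b$, and note that
$$1/2\le1-r+\tau/2\le s\le1-r+\tau\le1+1/(2N).$$
In particular $s\le3/2$ and $s^N\le2$. Let $(d_i^*)_{i\ge0}$ be the second differences of $v$. Then $P^*(S)d^*=0$ for a monic polynomial $P^*$ of degree $m$ with roots in $|z|\le1-r$. Writing $W_k$ for the coefficients of $W$, two summations give
$$v_K=v_{2J-1}+N(v_{2J-1}-v_{2J-2})+\sum_kW_kd_k^*.\tag{8}$$
Replacing $v$ by $x$ in the first two terms costs at most $3N\eta$. It remains to compare $T_{a,b}$ with the last sum.

*Step 1: quadrature.* Define
$$\Phi(z)=\mathbf e^\top(zI-\mathbf C)^{-1}\mathbf u,\qquad\Phi^*(z)=\sum_{i\ge0}d_i^*z^{-i-1}.$$
Let $\langle\cdot\rangle$ denote the average over the $M$ solutions of $z^M=s^M$. At these points,
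$$z(zI-\mathbf C)^{-1}=\sum_{k<M}z^{-k}\mathbf C^k\big(I-(\mathbf C/s)^M\big)^{-1}.$$
Since $\deg W<M$, it follows that
$$\langle zW\Phi\rangle=T_{a,b},\qquad\langle zW\Phi^*\rangle=\sum_kW_kd_k^*+E,\qquad E=\sum_kW_k\sum_{j\ge1}d^*_{k+jM}s^{-jM}.\tag{9}$$

*Step 2: the term $E$.* Let $D=\max_{i<m}|d_i^*|$, so that $D\le1/\varepsilon+4\eta$. By the recurrence, $P^*\Phi^*$ is a polynomial, namely the polynomial part of $P^*\sum_{i<m}d_i^*z^{-i-1}$. Its degree is less than $m$, and the absolute values of its coefficients sum to at most $m2^mD$.

On the circle of radius $s_*=1-r+\tau/4$, we have $|P^*|\ge(\tau/4)^m\ge(8N)^{-m}$. Cauchy's inequality thus gives $|d_i^*|\le m(24N)^mDs_*^i$ for all $i$. Moreover,
$$W(s_*)\le2N^2(9/4)^m,\qquad(s_*/s)^M\le(1-\tau/6)^M\le e^{-M/(12N)}\le\Big(\frac\varepsilon{6N}\Big)^{3J}.$$
Therefore
$$|E|\le4m(54N)^mN^2D\Big(\frac\varepsilon{6N}\Big)^{3J}\le\frac{D\varepsilon^2}4\le\frac\varepsilon4+\eta.\tag{10}$$

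*Step 3: comparison of $\Phi$ and $\Phi^*$.* The first $m-1$ rows of $H_1$ are the last $m-1$ rows of $H_0$, so $\mathbf C$ is a companion matrix. It maps $(d^a_j,\dots,d^a_{j+m-1})^\top$ to $(d^a_{j+1},\dots,d^a_{j+m})^\top$ for $j<m$. Hence $\mathbf e^\top\mathbf C^i\mathbf u=d_i^a$ for all $i<2m$.

Let $P$ be the characteristic polynomial of $\mathbf C$, and let $\zeta_1,\dots,\zeta_{2m}$ be the roots of $PP^*$. The function $Q=PP^*(\Phi-\Phi^*)$ is a polynomial. Expanding at infinity shows that it is the polynomial part of
$$PP^*\sum_{i<2m}(d_i^a-d_i^*)z^{-i-1},$$
because the terms with $i\ge2m$ contribute only negative powers. Put $\eta'=4\eta+2J\theta$, which bounds $|d_i^a-d_i^*|$ for $i<2m$. Then $\deg Q<2m$, and the absolute values of the coefficients of $Q$ sum to at most $2m\eta'\prod_k(1+|\zeta_k|)$.

Set $\zeta_0=1$ and $\phi_k(z)=(1+|\zeta_k|)/|z-\zeta_k|$. The identity $(1-z)W(z)=z^{2m}(N-\sum_{i=1}^Nz^i)$ gives $|W|\le2N(3/2)^{2m}\phi_0$ on $|z|=s$. On this circle we therefore have
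$$|zW(\Phi-\Phi^*)|\le4mN\eta'(9/4)^{2m}\prod_{k=0}^{2m}\phi_k.\tag{11}$$

*Step 4: averaging.* Each $\zeta=\zeta_k$ satisfies $\big|s-|\zeta|\big|\ge\nu$. This holds by regularity for $\zeta_0$ and for the roots of $P$, and by the choice of $s$ for the roots of $P^*$. Consequently,
$$\phi_k\le\frac{1+|\zeta|}{\big|s-|\zeta|\big|}\le1+\frac{1+s}\nu\le\frac3\nu.$$
The ratio of the smaller to the larger of $s$ and $|\zeta|$ is at most $1-\nu/2$, and $M\ge2/\nu$. Hence
$$\min(s,|\zeta|)^M\le\tfrac12\max(s,|\zeta|)^M.\tag{12}$$
At the quadrature points, $(z-\zeta)^{-1}=(s^M-\zeta^M)^{-1}\sum_{i<M}z^{M-1-i}\zeta^i$. Parseval's identity and (12) yield
$$\langle|z-\zeta|^{-2}\rangle=\frac{s^{2M}-|\zeta|^{2M}}{(s^2-|\zeta|^2)\,|s^M-\zeta^M|^2}\le\frac3{\big|s^2-|\zeta|^2\big|}.$$
Since $1+|\zeta|\le2(s+|\zeta|)$, we get $\langle\phi_k^2\rangle\le18/\nu$, and so $\langle\phi_k^{2m+1}\rangle\le6(3/\nu)^{2m}$. Applying Hölder's inequality in (11) gives
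$$|\langle zW(\Phi-\Phi^*)\rangle|\le24m(54J)^{2m}\kappa\eta'\le\frac{C_J\kappa\eta'}{100J}\le\frac{C_J\kappa\eta}2+\frac\varepsilon4.$$
Combining this bound with (8)–(10) and $(3N+1)\eta\le C_J\kappa\eta/2$ proves the lemma. □

A *program* is a finite list of steps. Each step stores an affine combination of stored numbers, a product of two of them, or the positive part of one of them. Numbers that are no longer needed may be erased. The next two lemmas use standard devices: see [12] for the first, and [20, 13] for the emulation of division by networks.

**Lemma 9.** *Consider a program with $L$ steps that stores at most $w$ numbers at a time. Its output is a uniform limit, on compact sets, of eLU networks of depth $L$ and width at most $w+4$.*

*Proof.* As $\lambda\to\infty$, the following limits hold uniformly on compact sets:
$$\sigma(x+\lambda)-\lambda\to x,\qquad\sigma(\lambda x)/\lambda\to x_+,$$
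$$e\lambda^2\{\sigma(-1+x/\lambda)+\sigma(-1-x/\lambda)-2\sigma(-1)\}\to x^2.$$
Since $4xx'=(x+x')^2-(x-x')^2$, one hidden layer approximates one step while carrying the stored numbers. Locally uniform convergence of continuous maps is preserved by composition. □

**Lemma 10.** *For each integer $k\ge1$, a program with $O(k)$ steps and $O(1)$ storage computes a function $h$ such that $|xh(x)-1|\le2^{-2^k}$ on $[2^{-2^k},1]$.*

*Proof.* Let $\beta_j=2^{-2^j-1}$, so that $\beta_{j+1}=2\beta_j^2$. Let $\mu_j$ be the continuous function equal to $1/(2\beta_j)$ on $(-\infty,\beta_j]$, equal to $1$ on $[2\beta_j,\infty)$, and affine in between. It is computed with two positive parts.

The map $x\mapsto x\mu_j(x)$ sends $[\beta_{j+1},1]$ into $[\beta_j,1]$. Applying these maps for $j=k-1,\dots,0$ gives $x'=\mu x\in[1/4,1]$, where $\mu$ is the product of the multipliers. Set
$$h(x)=\mu\prod_{j=0}^{k+1}\big(1+(1-x')^{2^j}\big).$$
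Then $1-xh(x)=(1-x')^{2^{k+2}}$, and $(3/4)^4<1/2$. □

**Proof of Theorem 2.** *Most pairs are regular.* The entry $d_{m-1}$ fills the antidiagonal of $H_0$. Hence $p$ is a polynomial in $a$ of degree $m$ with leading coefficient $\pm\theta^m$. Each of its roots is at distance less than $1/2$ from at most one integer. So $|p|\ge(\theta/2)^m$ for at least $J+1$ of the $2J+1$ values of $a$.

Fix such an $a$. The radii $s_b$ are $2\nu$ apart, so each of the at most $m+1=J$ moduli to be avoided excludes at most one value of $b$. At least $J+1$ values of $b$ are therefore regular.

If $J+1$ of $2J+1$ numbers lie in an interval, so does their median. By Lemma 8, it is enough to build a program that computes $T_{a,b}$ within $\varepsilon/4$ at regular pairs, whatever it returns at the others.

*Reduction to one division.* Let $s=s_b$ and
$$\tilde{\mathbf C}=H_1\operatorname{adj}(H_0),\qquad Z=(ps)^MI-\tilde{\mathbf C}^M,\qquad V=\sum_{i<N}(N-i)p^{N-i}\tilde{\mathbf C}^{2m+i}.$$
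At a regular pair, $\tilde{\mathbf C}=p\mathbf C$ and $T_{a,b}=G_1/G_2$, where
$$G_1=(ps)^M\mathbf e^\top V\operatorname{adj}(Z)\mathbf u,\qquad G_2=p^{N+2m}\det Z.$$
The matrix $V$ is $\tilde{\mathbf C}^{2m}$ times the bottom-left block of
$$\begin{pmatrix}\tilde{\mathbf C}&0&0\\pI&pI&0\\pI&pI&pI\end{pmatrix}^N.$$
We compute powers by repeated squaring. We compute determinants and adjugates by the Faddeev–LeVerrier recursion, which uses $m$ matrix products and divides only by fixed integers. Thus $G_1$ and $G_2$ are obtained in $O(J^4+J^3\log M)$ steps with $O(J^2)$ storage.

*The division.* Let $\Gamma=JN\log(1/\varepsilon)\ge2$. Both $M$ and $\log(1/\theta)$ are at most $\Gamma^c$. The entries of $d^a$ are bounded by $2/\varepsilon$, so $|p|$ and the row-sum norm of $\tilde{\mathbf C}$ are at most $(2m/\varepsilon)^{m+1}$. At a regular pair, (12) applied to the eigenvalues $\zeta$ of $\mathbf C$ gives
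$$|\det Z|=|p|^{Mm}\prod_\zeta|s^M-\zeta^M|\ge(\theta/2)^{Mm^2}\,2^{-(M+1)m}.$$
Hence, for $\Lambda=\Gamma^c$ with $c$ large enough, we have $\Lambda\ge\log(2/\varepsilon)$ and, at all regular pairs,
$$|G_1|\le e^\Lambda,\qquad e^{-\Lambda}\le|G_2|\le e^\Lambda.$$
Apply Lemma 10 with the least $k$ such that $2^{-2^k}\le e^{-4\Lambda}$, so that $k=O(\log\Gamma)$. The number
$$e^{-2\Lambda}G_1G_2\,h(e^{-2\Lambda}G_2^2)$$
approximates $T_{a,b}$ with relative error at most $e^{-4\Lambda}$. Since $|T_{a,b}|\le e^{2\Lambda}$, the absolute error is at most $e^{-2\Lambda}\le\varepsilon/4$.

*Counting.* The medians are computed by sorting, using $\max(x,x')=x'+(x-x')_+$, in $O(J^3)$ steps. Treating the $(2J+1)^2$ pairs one after another, the whole program has $O(J^6\log(N+\log(1/\varepsilon)))$ steps and $O(J^2)$ storage. Lemma 9 provides a network within $\varepsilon/4$ of it on the cube $\max_i|d_i|\le1/\varepsilon$. The three errors $\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$ add up to $\varepsilon$. □

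**Proof of Theorem 3.** Let $P$ and $\Delta$ be as in Proposition 1. Let $v$ solve $(S-1)^2P(S)v=0$ with $v_i=\ell_i$ for $i\le J$. The roots of $P$ lie in $(0,2^{\rho_2}]$, so $v\in\mathcal E_J(r)$ whenever $2^{\rho_2}\le1-r$.

The difference $w=\ell-v$ has zero initial values and satisfies $((S-1)^2P(S)w)_i=\Delta(2^it_0)$. Hence
$$w_i=\sum_{k=0}^{i-J-1}g_{i-J-1-k}\,\Delta(2^kt_0),\qquad\text{where}\quad\sum_{k\ge0}g_kz^k=(1-z)^{-2}\prod_{j=2}^J(1-2^{\bar\rho_j}z)^{-1}.$$
We have $0\le g_k\le(k+1)\prod_{j=2}^J\sum_{i\le k}2^{i\bar\rho_j}$, and therefore
$$|w_i|\le(i+1)\min\Big(i+1,\frac1{1-2^{\rho_2}}\Big)^{J-1}\sum_{k\le i}|\Delta(2^kt_0)|.\tag{13}$$
In all three cases $t_0\to\infty$, so regular variation of $U$ makes the second differences of the anchors tend to zero. Theorem 2 thus applies for large $n$ and gives
$$\mathrm{Err}_n(F)\le C_J\kappa\max_{i<2J}|w_i|+|w_K|+\varepsilon_n.\tag{14}$$
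Note that $N\asymp\log(\delta_n/\alpha_n)$. Also $\varepsilon_n=o(A_n^\star)$, because $A_n^\star\ge\delta_n^{1-\bar\rho_J}\ge\alpha_n^{1-\bar\rho_J}$ for large $n$. The bounds on the size follow from $N+\log(1/\varepsilon_n)=O(\log^2\alpha_n)$.

(i) Since $\bar A_J(2t)/\bar A_J(t)\to2^{\bar\rho_J}<1$, (4) implies
$$\sum_{k\ge0}|\Delta(2^kt_0)|=o(|\bar A_J(t_0)|).\tag{15}$$
As $4^{-J}\le t_0\delta_n\le1$, we have $|\bar A_J(t_0)|=O(A_n^\star)$. By (13), $w_i=o((i+1)A_n^\star)$ uniformly in $i$. Since $\kappa=O(N)$, the claim follows from (14).

(ii) By (4), $\Delta(2^kt_0)=o(A_n^\star)$ uniformly in $k\ge0$. By (13), $\max_{i<2J}|w_i|=o(A_n^\star)$ and $w_K=o(N^{J+1}A_n^\star)$. We conclude from (14), using $\kappa=O(N^{2J-1})$ and $J+1\le2J-1$.

(iii) For large $n$, use the network and the anchors of order
$$J_n=\Big\lfloor\sqrt{\log\min(\xi_n,1/\delta_n)}\Big\rfloor,$$
with $r_n=1/J_n$. The network has $O(J_n^8\log\log(1/\alpha_n))$ neurons, and $J_n^8=O(\xi_n)$. Moreover $t_0\ge4^{-J_n}/\delta_n\to\infty$.

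Fix $F$ and its order $J$. For large $n$, the sequence $v$ above lies in $\mathcal E_J(r_n)\subset\mathcal E_{J_n}(r_n)$. So (14) holds with $J_n$ in place of $J$, while (13) and (15) are unchanged. Potter's bounds give $|\bar A_J(t_0)|\le e^{O(J_n)}A_n^\star$, and $C_{J_n}\kappa\le Ne^{O(J_n\log J_n)}$. Hence
$$\mathrm{Err}_n(F)=o\big(e^{O(J_n\log J_n)}NA_n^\star\big).$$
Finally, $e^{O(J_n\log J_n)}\le e^{J_n^2}\le\xi_n$ for large $n$. □

**Proof of Corollary 4.** Fix $\beta>0$. Choose a monic polynomial $P$ with roots in $(0,1)$ that vanishes at each $2^\lambda$ occurring in the expansion, with sufficient multiplicity. Then $\Delta(t)=o(t^{-\beta})$.

The proof of Theorem 3(iii) uses only (4), the location of the roots of $P$, and the regular variation of $U$ and $|\bar A_J|$. It therefore applies with $t^{-\beta}$ in place of $\bar A_J$ and gives $\mathrm{Err}_n(F)=o(\alpha_n^{\chi\beta}\log^2\alpha_n)$. Since $\beta$ is arbitrary, the first claim follows.

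For the NHW distribution, the expansion is exact. Each of the other distributions satisfies $1-F(x)=x^{-1/\gamma}G(x^{-\lambda})$ for large $x$, with $\lambda>0$, $G$ analytic at $0$ and $G(0)>0$. With $w=U(t)^{-\lambda}$, this reads $t^{-\gamma\lambda}=wG(w)^{\gamma\lambda}$. By the inverse function theorem, $w$ is an analytic function of $t^{-\gamma\lambda}$ near $0$. So is $\log U(t)-\gamma\log t=\gamma\log G(w)$. □

**Proof of Corollary 5.** We first check that (1) holds locally uniformly in $z$; see [16] for general results of this kind. Let $E(t,u)$ be the remainder in (1) at $z=e^u$. Take $t_n\to\infty$ and a bounded sequence $(u_n)$. The functions
$$f_n(u)=\{E(t_n,u_n+u)-E(t_ne^{u_n},u)\}/\bar A_J(t_n)$$
belong to the translation-invariant space $\mathcal V$ from the proof of Proposition 1, because the terms $\log U(t_ne^{u_n+u})$ cancel. By (1), they tend to zero in measure on $[0,1]$. Since $\mathcal V$ is a finite-dimensional space of analytic functions, they tend to zero uniformly on $[0,1]$. In particular $f_n(0)=E(t_n,u_n)/\bar A_J(t_n)\to0$, as required.

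The sample can be represented as $U$ applied to a standard Pareto sample. By the asymptotic normality of intermediate Pareto order statistics [5, Section 2.2], we have $\hat\ell_i=\log U(2^it_0z_i)$ with $z_i=1+O_P((n\delta_n)^{-1/2})$. The locally uniform form of (1) gives
$$\hat\ell_i-\ell_i=O_P((n\delta_n)^{-1/2})+o_P(A_n^\star),\qquad i<2J.$$
With probability tending to one, Theorem 2 applies to $x=(\hat\ell_i)_{i<2J}$ and the sequence $v$ from the proof of Theorem 3. This adds $C_J\kappa\max_i|\hat\ell_i-\ell_i|$ to (14), and $\kappa=O(N)$. □

**Proof of Corollary 6.** The first claim is Theorem 3(i). For the second, (7) and $\sum_i|\pi_i|\le2^{J+1}$ give $\Delta(t\mid y)=o(t^{-\beta})$ uniformly in $y$. By (13), $w_i=o((i+1)\delta_n^\beta)$ uniformly in $i$ and $y$.

The second differences of the anchors are uniformly bounded. Indeed, $\gamma(y)$ cancels from them, the $A_j$ are bounded, and $0\le R_j(z)\le\log^{j-1}z$ for $z\ge1$. So (14) holds for all $y$ once $n$ is large, and the claim follows. □

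**Proof of Theorem 7.** (i) We change the tail index beyond a threshold, as in [10], along a sparse sequence of thresholds. Let $U_0$ be the tail quantile function of $F_0$. Choose $n_1<n_2<\cdots$ such that $U_0(1/\delta_{n_1})>0$, $\omega_{n_k}\le2^{-k}$ and $\delta_{n_{k+1}}\le\alpha_{n_k}$. For $\iota_k\in\{0,1\}$, let
$$U(t)=U_0(t)\exp\Big(\sum_k2\iota_k\,\omega_{n_k}A^\star_{n_k}\big(\log(t\delta_{n_k})\big)_+\Big).$$
This is a tail quantile function. Since $u_+=u+(-u)_+$, the exponent is a nondecreasing affine function of $\log t$, plus a nonnegative term bounded by
$$\sum_{k:\,\delta_{n_k}<1/t}2\omega_{n_k}A^\star_{n_k}\log\frac1{t\delta_{n_k}}.$$
By Potter's bounds and $\bar\rho_J<0$, the $k$-th summand is $O(2^{-k}|\bar A_J(t)|)$, uniformly in $k$. The sum is therefore $o(\bar A_J(t))$. So $U$ satisfies (1) with the same $A_j$, whatever the $\iota_k$.

The value $\Psi_{n_k}(F)$ depends only on $\iota_1,\dots,\iota_{k-1}$, and the target $\log U(1/\alpha_{n_k})$ depends only on $\iota_1,\dots,\iota_k$. The two choices of $\iota_k$ give targets that differ by $2\omega_{n_k}A^\star_{n_k}\log(\delta_{n_k}/\alpha_{n_k})$. It suffices to choose inductively the one farther from $\Psi_{n_k}(F)$.

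(ii) Take distinct $\zeta_1,\dots,\zeta_{2m}\in(0,1-r)$, and define a sequence $f$ by
$$\sum_if_iz^i=z^{2J-1}(1-z)^{-2}\prod_{k=1}^{2m}(1-\zeta_kz)^{-1}.$$
By partial fractions, $f=v-v'$ with $v,v'\in\mathcal E_J(r)$. Also $\max_{i<2J}|f_i|=1$. For small $\varepsilon$, apply the assumed inequality at $x=(v_i)_{i<2J}$, first to $v$ and then to $v'$. This gives $f_K\le B+2\varepsilon$.

Let $\varepsilon\to0$, and then let all $\zeta_k\to1-r$. We find that $B$ is at least the coefficient of $z^N$ in $(1-z)^{-2}(1-(1-r)z)^{-2m}$. Since $(1-r)^i\ge1/4$ for $i\le1/r$, we obtain
$$B\ge\frac N2\Big(\sum_{0\le i\le N/(4m)}(1-r)^i\Big)^{2m}\ge\frac N2\Big(\frac{\min(2N,1/r)}{32m}\Big)^{2m}\ge\frac12(32J)^{2-2J}\kappa.$$

(iii) Take distinct $\lambda_1,\dots,\lambda_{2m}<\log_2(1-r)$. The span of $1,u,e^{\lambda_1u},\dots,e^{\lambda_{2m}u}$ has dimension $2J$. By Rolle's theorem, its nonzero elements have at most $2J-1$ real zeros. So some element $f$ vanishes at the $2J-1$ points $\log(1/p)$, where $p$ runs over the chosen probabilities, and does not vanish at $\log(1/\alpha)$.

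Write $f=f_1-f_2$, where each $f_k$ is an affine function plus $m$ exponentials. For $\gamma$ large, the formulas $\log U_k(e^u)=\gamma u+f_k(u)$, $u>0$, define two heavy-tailed distributions with the required properties.

(iv) We count oscillations by Pfaffian methods, as in [11]. We use Khovanskii's theorem [7, Theorem 3.1] in the following form. Let $f_1,\dots,f_L$ be analytic on $\mathbb R$, and suppose that each $f_k'$ is a polynomial of degree at most $D$ in $(u,f_1,\dots,f_k)$. Then a polynomial of degree at most $D$ in $(u,f_1,\dots,f_L)$ has at most $2^{L(L-1)/2}D(2D)^L$ simple real zeros.

For $u\in[-1,1]$, let $v_i(u)=\frac12(1-r)^i\cos(i\arccos u)$, a polynomial of degree $i$ in $u$. This sequence is annihilated by $S^2-2(1-r)uS+(1-r)^2$, so it belongs to $\mathcal E_J(r)$. Its second differences are bounded by $2$. By (6), the function $\psi(u)=\Psi(v_0(u),\dots,v_{2J-1}(u))$ is within $\varepsilon$ of $v_K(u)$. The latter alternates in sign at $K+1$ points, with amplitude at least $2\varepsilon$. Hence $\psi$ takes every value in $(-\varepsilon,\varepsilon)$ at least $K$ times.

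Suppose the network has $L$ neurons. Fixing one of the two branches of the activation at each neuron produces at most $2^L$ entire functions, and $\psi$ coincides at each point with one of them. In each of these functions, denote the successive exponentials by $f_k$. Then $\log f_k$ is a polynomial in $u$ of degree less than $2J$, plus a linear combination of $f_1,\dots,f_{k-1}$. Khovanskii's theorem thus applies with $D=2J+L$.

These functions have countably many critical values. Choosing another value in $(-\varepsilon,\varepsilon)$, we obtain
$$N\le K\le2^L\,2^{L(L-1)/2}\,D\,(2D)^L.$$
This implies $L\ge c_J\sqrt{\log N}$. □

## References

[1] A. Akinshin, G. Goldman, and Y. Yomdin. Geometry of error amplification in solving Prony system with near-colliding nodes. arXiv:1701.04058.

[2] M. Allouche, S. Girard, and E. Gobet. Estimation of extreme quantiles from heavy-tailed distributions with neural networks. *Stat. Comput.*, 34, 2024. Statements are quoted from the preprint of June 24, 2022.

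[3] M. Allouche, S. Girard, and E. Gobet. Learning extreme Expected Shortfall and Conditional Tail Moments with neural networks. Application to cryptocurrency data. *Neural Networks*, 2025.

[4] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[5] L. de Haan and A. Ferreira. *Extreme Value Theory*. Springer, 2006.

[6] C. de Valk. Approximation of high quantiles from intermediate quantiles. arXiv:1307.6501.

[7] A. Gabrielov and N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*. Kluwer, 2004.

[8] M. I. Gomes and D. Pestana. A sturdy reduced-bias extreme quantile (VaR) estimator. *J. Amer. Statist. Assoc.*, 102:280–292, 2007.

[9] P. Gonnet, S. Güttel, and L. N. Trefethen. Robust Padé approximation via SVD. *SIAM Rev.*, 55:101–117, 2013.

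[10] P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, 12:1079–1084, 1984.

[11] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.*, 54:169–176, 1997.

[12] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. In *Conference on Learning Theory*, 2020.

[13] A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, and H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705.

[14] J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53:5465–5506, 2021.

[15] J. Nuttall. The convergence of Padé approximants of meromorphic functions. *J. Math. Anal. Appl.*, 31:147–153, 1970.

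[16] E. Omey and J. Segers. Generalised regular variation of arbitrary order. arXiv:0901.1468.

[17] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

[18] A. Rödder, M. Hentschel, and S. Engelke. Theoretical guarantees for neural estimators in parametric statistics. arXiv:2506.18508.

[19] D. Shanks. Non-linear transformations of divergent and slowly convergent sequences. *J. Math. and Phys.*, 34:1–42, 1955.

[20] M. Telgarsky. Neural networks and rational functions. arXiv:1706.03301.

[21] L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Rev.*, 56:385–458, 2014.

[22] X. Q. Wang and S. H. Cheng. General regular variation of the n-th order and 2nd order Edgeworth expansions of the extreme value distribution. II. *Acta Math. Sin. (Engl. Ser.)*, 22:27–40, 2006.

[23] I. Weissman. Estimation of parameters and large quantiles based on the k largest observations. *J. Amer. Statist. Assoc.*, 73:812–815, 1978.

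[24] Z. Zhou. Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
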